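# Straggler-Robust Optimization with Stale Coded Subgradients: Nonnegative Gradient Codes and the Manickam–Miklós–Singhi Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a parameter server network, the coded gradients that a server combines may have been computed at different, outdated estimates. We ask which gradient codes tolerate this and how much computation they need. For Lipschitz convex objectives, under standard consensus and stepsize conditions, the decoded subgradient iteration converges for all bounded delays if and only if decoding gives every computed partial subgradient a nonnegative weight.

With $m$ workers and $s$ stragglers, every gradient code has load at least $(s+1)/m$. We prove that nonnegative codes attain this bound asymptotically as $s\to\infty$ whenever $m\ge 7(s+1)$, with no divisibility condition. They cannot attain it when the straggler fraction tends to a value in $(0.3177,1)$ other than $1/3$ or $1/2$.

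Attaining the bound exactly is equivalent to the Manickam–Miklós–Singhi inequality: $p$ real numbers with nonnegative sum have at least $\binom{p-1}{k-1}$ subsets of size $k$ with nonnegative sum. This is conjectured for $p\ge4k$. We prove it for $p\ge7k$ and all sufficiently large $k$. Pokrovskiy's linear bound requires $p\ge10^{46}k$.

## I. Introduction

Distributed gradient methods are often limited by their slowest workers. Tandon et al. [1] introduced gradient coding to remove this limit. Each of $m$ workers sends one linear combination of partial gradients, and any $m-s$ messages determine the full gradient. Some worker must then process at least a fraction $(s+1)/m$ of the data, and this load is attainable.

Decoding presumes that all workers used the same estimate. Atallah, Rahnavard and Enyioha [2] dropped this requirement in their Straggler-Robust Distributed Optimization (SRDO) algorithm, which decodes messages computed at different servers' estimates and at different times. They consider smooth objectives and suggest that the code should be designed with the resulting error in mind. Su and Li [3] observed that the signed coefficients of cyclic codes can magnify staleness errors greatly.

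Fractional repetition codes [1] and their binary generalizations [4] involve no cancellation. Their largest load is at least $1/\lfloor m/(s+1)\rfloor$, which is optimal only when $s+1$ divides $m$. We show that cancellation must be avoided for nonsmooth objectives, and we study what avoiding it costs.

1. For Lipschitz convex objectives, under the assumptions of Section II, the iteration converges for all bounded delays exactly when the code is nonnegative (Theorem 1).
2. Nonnegative codes have asymptotically optimal load if $m\ge7(s+1)$ and $s\to\infty$ (Theorem 3).
3. They have strictly larger load at limiting straggler fractions in $(0.3177,1)$ other than $1/3$ and $1/2$ (Theorem 4).

The second result depends on a problem in extremal combinatorics, and Proposition 1 shows that the connection is exact. Manickam, Miklós and Singhi [5], [6] conjectured in 1988 that, for $p\ge4k$, any $p$ reals with nonnegative sum have at least $\binom{p-1}{k-1}$ nonnegative $k$-term sums. This was proved for $p\ge33k^2$ by Alon, Huang and Sudakov [7], for $p\ge8k^2$ by Chowdhury, Sarkis and Shahriari [8], and for $p\ge10^{46}k$ by Pokrovskiy [9]. The last is the best established linear bound known to us. A full proof was claimed in [10], but to our knowledge it has not been accepted.

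Our main technical result, Theorem 2, proves the conjectured bound for $p\ge7k$ and $k\ge10^{26}$. We have not optimized this threshold, and the resulting codes are of asymptotic interest.

## II. Problem Setup

There are $n$ servers, $m$ workers and $p$ data partitions of equal size. The problem is

$$\min_{x\in\mathbb R^N} f(x)=\sum_{l=1}^p f_l(x).$$

We write $[p]=\{1,\dots,p\}$ and $u(X)=\sum_{l\in X}u_l$.

**Definition 1.** A *gradient code* for $s<m$ stragglers consists of a matrix $B\in\mathbb R^{m\times p}$ and, for each $\Gamma\subseteq[m]$ with $|\Gamma|\ge m-s$, a row vector $A_\Gamma$ supported on $\Gamma$ with $A_\Gamma B=(1,\dots,1)$. Its *load* is the largest fraction of nonzero entries in a row of $B$.

The code is *nonnegative* if $A_{\Gamma,j}B_{j,l}\ge0$ for all $\Gamma,j,l$. Let $\Lambda(m,s)$ be the infimum of the load over all nonnegative codes, with $p$ arbitrary.

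Taking absolute values of all coefficients leaves the products in a nonnegative code unchanged. We may therefore assume that its $A_\Gamma$ and $B$ are entrywise nonnegative.

### A. Assumptions

**Assumption 1.** Each $f_l$ is convex and $G_l$-Lipschitz, and $f$ attains its minimum $f^*$. Put $G=\sum_lG_l$.

**Assumption 2.** The server mixing matrices $W(t)$ are row stochastic. For some integer $L\ge1$ and some $\nu>0$, every product $W(t+L-1)\cdots W(t)$ has a column whose entries are all at least $\nu$.

**Assumption 3.** At each iteration, each server holds messages from at least $m-s$ workers. Each message was computed at some server's estimate that is at most $H$ iterations old.

**Assumption 4.** The stepsizes are positive and nonincreasing, with $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$ and $\alpha_{t+1}/\alpha_t\to1$.

**Remark 1.** Stored messages count in Assumption 3, so more than $s$ workers may be silent in a given iteration. Assumption 2 of [2] also asks that every column sum be less than one, which is impossible for a row stochastic matrix. We use no convergence result from [2].

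## III. Main Algorithm: SRDO with Coded Subgradients

We use the iteration of [2] with one code for the whole objective. Server $i$ holds $x_i(t)$ and performs three steps.

**Consensus step.** It forms $v_i(t)=\sum_qW_{iq}(t)x_q(t)$.

**Push step.** It sends $v_i(t)$ to some workers. A worker $j$ evaluating at $z$ returns $\sum_lB_{j,l}\,g_l(z)$, where $g_l(z)\in\partial f_l(z)$.

**Pull step.** With messages from a set $\Gamma$, it sets

$$x_i(t+1)=v_i(t)-\alpha_t\hat g_i(t),\qquad \hat g_i(t)=\sum_{j\in\Gamma}\sum_{l=1}^pA_{\Gamma,j}B_{j,l}\,g_l(z_j). \tag{1}$$

Here each $z_j$ equals some $v_q(t')$ with $\max(0,t-H)\le t'\le t$. The set $\Gamma$ and the points $z_j$ may depend arbitrarily on $i$ and $t$.

## IV. Background Material

### A. Nonnegative Decoding

**Lemma 1.** A matrix $B\ge0$ has nonnegative decoding vectors for $s$ stragglers if and only if $Bu$ has at least $s+1$ positive entries whenever $\sum_lu_l>0$.

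*Proof.* By Farkas' lemma, the all-ones vector lies outside the cone generated by the rows in $\Gamma$ exactly when some $u$ with positive sum has $(Bu)_j\le0$ for all $j\in\Gamma$. ∎

Taking $u$ to be a coordinate vector recovers the bound $\Lambda(m,s)\ge(s+1)/m$ of [1]. The corresponding duality between nonnegative sums and fractional matchings appears in [7].

**Definition 2.** The statement $\mathrm{MMS}(p,k)$ says that, for a uniformly random $k$-subset $X\subseteq[p]$,

$$\Pr[u(X)\ge0]\ge k/p\qquad\text{whenever }\sum_lu_l\ge0.$$

An equivalent statement has $>$ in place of $\ge$ in both comparisons with zero. For one direction, subtract the mean from $u$. For the other, add a sufficiently small positive constant to each entry.

### B. Specific Relations and Theorems

**Fact 1** ([11, Section 5]). Convolution preserves log-concavity. If a real random variable $T$ has a log-concave density, then $\Pr[T\le\mathbb ET]\ge1/e$, and the density is at most $1/\sqrt{\operatorname{Var}T}$.

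**Fact 2** ([12]). For $1\le j<h$, the Johnson graph on the $j$-subsets of an $h$-set has second largest adjacency eigenvalue $(j-1)(h-j-1)-1$.

**Fact 3** (the VC bound for halfspaces [13, Section 8.3]). There is an absolute constant $C_0$ with the following property. For every finitely supported distribution on $\mathbb R^p$ and every $m$, one can choose $m$ points of its support, with repetition, whose empirical distribution approximates the probability of every set $\{z:\langle u,z\rangle>0\}$ within $C_0\sqrt{p/m}$.

## V. Convergence Analysis for the Main Algorithm

**Theorem 1.** *Fix a gradient code, mixing matrices satisfying Assumption 2, and stepsizes satisfying Assumption 4.*

*(a) If the code is nonnegative, then under Assumptions 1 and 3 all sequences $x_i(t)$ converge to a common minimizer of $f$.*

*(b) Otherwise, there are a finite $H$, a one-dimensional problem and a run satisfying Assumptions 1 and 3 in which $\liminf_t f(x_i(t))>f^*$ for every $i$.*

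*Proof.* (a) For each $l$, the numbers $A_{\Gamma,j}B_{j,l}$ form a probability vector in $j$. Hence $\|\hat g_i(t)\|\le G$.

Let $d_t$ be the diameter of $\{x_i(t)\}_i$. Put $t^-=\max(0,t-H)$, and let $\delta_t$ be the diameter of $\{v_q(t'):q\in[n],\ t^-\le t'\le t\}$. Assumption 2 and (1) give

$$d_{t+L}\le(1-\nu)d_t+2GL\alpha_t,\qquad \delta_t\le d_{t^-}+2GH\alpha_{t^-}.$$

Both sequences are therefore square summable, and $\sum_t\alpha_t\delta_t<\infty$.

Fix a minimizer $x^*$. If $\|z-v\|\le\delta_t$, convexity and the Lipschitz bound give

$$\langle g_l(z),v-x^*\rangle\ge f_l(v)-f_l(x^*)-2G_l\delta_t.$$

Average this with the nonnegative weights in (1) and sum over $l$. Since $f(v_i(t))\ge f(v_1(t))-G\delta_t$, the quantity $D_t(x^*)=\max_i\|x_i(t)-x^*\|^2$ satisfies

$$D_{t+1}(x^*)\le D_t(x^*)-2\alpha_t\big(f(v_1(t))-f^*\big)+6G\alpha_t\delta_t+G^2\alpha_t^2.$$

Thus $D_t(x^*)$ converges for every minimizer, and $\sum_t\alpha_t(f(v_1(t))-f^*)<\infty$. The bounded sequence $v_1(t)$ consequently has a subsequence converging to a minimizer $\bar x$. Since $d_t\to0$, we have $D_t(\bar x)\to0$ along that subsequence, and hence along the whole sequence.

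(b) Choose $\Gamma$ and $l$ for which some product $A_{\Gamma,j}B_{j,l}$ is negative. Let the negative products sum to $-\kappa$, so that the others sum to $1+\kappa$. Put $\epsilon=\kappa/(2+2\kappa)$, fix $R>\alpha_0$, and take

$$f_l(x)=\max\{x,\ \epsilon x,\ -x-(1+\epsilon)R\}.$$

Let all other functions be zero. The minimum is $-\epsilon R$, attained at $-R$. Every worker uses the right derivative.

By Assumption 4 there is an $H$ such that

$$\frac\kappa2(\alpha_{t+1}+\dots+\alpha_{t+H})\ge\alpha_t\qquad\text{for all }t. \tag{2}$$

Indeed, the ratio condition handles all large $t$, and divergence of the series handles the finitely many others.

Start all servers at $0$, always use $\Gamma$, and give all servers the same delays. They then share one iterate $x(t)$. Choose the delays as follows.

- If $x(t)\ge0$, all workers use $x(t)$. Then $x(t+1)=x(t)-\alpha_t$.
- If $-R<x(t)<0$, the workers with negative products use the most recent nonnegative iterate, and the others use $x(t)$. The decoded value is $(1+\kappa)\epsilon-\kappa=-\kappa/2$, so $x(t+1)=x(t)+\kappa\alpha_t/2$.

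An excursion below zero that begins at time $t+1$ stays at or above $-\alpha_t>-R$. By (2), it lasts at most $H$ iterations, so the delays are admissible. Hence $\liminf_tx(t)\ge0$ and $\liminf_tf(x(t))\ge0>f^*$. ∎

## VI. Counting Nonnegative Sums

**Theorem 2.** *$\mathrm{MMS}(p,k)$ holds for all $k\ge k_0:=10^{26}$ and all $p\ge7k$.*

The proof first shows that the relative shortfall in the inequality shrinks by a constant factor whenever $p$ increases by $k$. Once the shortfall is small, a correlation bound for disjoint sets forces it to be zero.

We need three lemmas, proved in the Appendix.

**Lemma 2.** Let $Y_1,\dots,Y_d$ be independent with mean zero. Suppose $Y_i\in\{-\beta_i,\gamma_i\}$, where $\beta_i>0$ and $0<\gamma_i\le c$. Put $v^2=\sum_i\min(\beta_i,\gamma_i)^2$. Then, for $\eta\ge0$,

$$\Pr\Big[\sum_iY_i\ge\eta-c\Big]\ge\frac1e-\frac\eta v.$$

**Lemma 3.** Let $k\ge k_0$ and $2k\le p\le8k$. Let $u\in\mathbb R^p$ have sum zero, and let $X$ be a uniform $k$-subset. There is an index $i$ such that

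$$\Pr[u(X)\ge0\mid i\in X]\ge0.36\qquad\text{or}\qquad\Pr[u(X)\ge0\mid i\notin X]\ge0.36.$$

**Lemma 4.** Let $k\ge2$, $p\ge2k$ and $\lambda=k/(p-k)$. Choose $X$ uniformly among the $k$-subsets containing a fixed index $i$. Then choose a $k$-subset $\widetilde X$ uniformly from its complement. If $\Pr[X\in\mathcal A]=a$ and $\Pr[\widetilde X\in\mathcal B]=b$, then

$$\Pr[X\in\mathcal A,\ \widetilde X\in\mathcal B]\le ab+\lambda\sqrt{a(1-a)b(1-b)}.$$

**Remark 2.** For $\eta=0$, Lemma 2 is a form of Feige's conjecture [14], settled in 2026 [15], and we claim no novelty for that case. We need the margin $\eta$, so we give a complete proof. It adapts the chain-insertion method of Vlassis and Thomas [16] and, as in [15], ends with Grünbaum's $1/e$ inequality. Conditioning on an extreme entry and applying Feige's inequality was introduced to this problem in [7]. Eigenvalue methods were used in [8], and the passage from $\mathrm{MMS}(p-k,k)$ to $\mathrm{MMS}(p,k)$ is standard.

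*Proof of Theorem 2.* Fix $k\ge k_0$. For $p\ge k$, define

$$R(u)=\frac pk\Pr[u(X)\ge0],\qquad r(p)=\min\Big\{R(u):u\in\mathbb R^p,\ \sum_lu_l\ge0\Big\}.$$

We must prove $r(p)\ge1$. Subtracting the mean cannot increase $R(u)$, so it suffices to consider vectors of sum zero.

*Step 1: a recursion.* Let $p\ge2k$ and $\lambda=k/(p-k)$. For an index $i$, put

$$a=\Pr[u(X)<0\mid i\in X],\qquad b=\Pr[u(X)\ge0\mid i\notin X].$$

Then

$$R(u)=1-a+b/\lambda. \tag{3}$$

Take the pair $(X,\widetilde X)$ of Lemma 4. By symmetry, $\widetilde X$ is uniform among the $k$-subsets avoiding $i$. When $u(X)<0$, the remaining $p-k$ entries have positive sum. Therefore

$$\lambda\,a\,r(p-k)\le\Pr[u(X)<0,\ u(\widetilde X)\ge0]\le b. \tag{4}$$

Combining (3) and (4),

$$R(u)\ge1-a\big(1-r(p-k)\big). \tag{5}$$

*Step 2: the shortfall contracts.* We claim that, for $j=0,\dots,5$,

$$r(p)\ge1-0.64^j\qquad\text{if }(j+1)k\le p\le8k. \tag{6}$$

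The case $j=0$ is trivial. For $j\ge1$, choose $i$ by Lemma 3. In its first alternative, $a\le0.64$, so (5) and induction give $R(u)\ge1-0.64^j$. In its second alternative, $b\ge0.36$, so (3) gives

$$R(u)\ge0.36/\lambda\ge0.36j\ge1-0.64^j.$$

This proves (6).

*Step 3: the shortfall vanishes.* Let $7k\le p\le8k$. Then $\lambda\le1/6$, and (6) gives

$$r(p-k)\ge1-0.64^5>0.89. \tag{7}$$

Choose $i$ by Lemma 3 again. If $b\ge0.36$, then $R(u)\ge b/\lambda>1$. Otherwise $a\le0.64$.

Suppose $R(u)<1$. By (3), $b<\lambda a$, and in particular $a>0$. Lemma 4 and (4) give

$$\lambda\,a\,r(p-k)\le ab+\lambda\sqrt{a(1-a)b}\le\lambda a\Big(a+\sqrt{\lambda(1-a)}\Big).$$

The function $a+\sqrt{(1-a)/6}$ is increasing on $[0,0.64]$. Hence

$$r(p-k)\le0.64+\sqrt{0.06}<0.89,$$

contradicting (7). Thus $r(p)\ge1$ for $7k\le p\le8k$.

*Step 4: larger $p$.* Inequality (5), with any index $i$, shows that $r(p-k)\ge1$ implies $r(p)\ge1$. Induction completes the proof. ∎

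## VII. Computation Load

### A. Codes Meeting the Bound Exactly

Consider a nonnegative code of load $\rho$. Put $\sigma=(s+1)/m$ and $\delta=\rho-\sigma\ge0$. Choose a uniform row $J$ and independent uniform columns $l_1,l_2,\dots$, and set $Z_i=B_{J,l_i}$.

For $w\in\mathbb R^M$ with positive sum, apply Lemma 1 to $u=\sum_iw_ie_{l_i}$ and average over the columns. This gives

$$\Pr\Big[\sum_{i=1}^Mw_iZ_i>0\Big]\ge\sigma. \tag{8}$$

Taking $w=(1+\epsilon,-1)$ and letting $\epsilon\downarrow0$ yields $\Pr[Z_1>0,\ Z_1\ge Z_2]\ge\sigma$. Let $\rho_j\le\rho$ be the fraction of nonzero entries in row $j$. Since $\Pr[Z_1>0]=\mathbb E\rho_J$, we obtain

$$\Pr[0<Z_1<Z_2]\le\delta,\qquad \mathbb E(\rho-\rho_J)\le\delta. \tag{9}$$

**Proposition 1.** Let $1\le k\le p$. Then $\mathrm{MMS}(p,k)$ holds if and only if, for some $m$ and $s$, there is a nonnegative code with $p$ partitions and load $k/p=(s+1)/m$.

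*Proof.* Assume $\mathrm{MMS}(p,k)$. Take the indicator vectors of all $k$-subsets as rows. By Lemma 1, this is a nonnegative code with $m=\binom pk$ and $s+1=\binom{p-1}{k-1}$.

Conversely, suppose such a code exists. By (9) with $\delta=0$, each row has exactly $k$ nonzero entries, and these entries are equal. Let $u$ have positive sum. Apply Lemma 1 to every permutation of $u$ and average. Each row's support becomes a uniform $k$-subset, so $\Pr[u(X)>0]\ge k/p$. ∎

### B. No Asymptotic Penalty up to One Seventh

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $m\ge7(s+1)$,*

$$\frac m{s+1}-\frac C{(s+1)^{1/3}}\le\frac1{\Lambda(m,s)}\le\frac m{s+1}.$$

*Moreover, for every rational $\sigma\in(0,1/7]$, infinitely many pairs $(m,s)$ with $(s+1)/m=\sigma$ admit a nonnegative code of load exactly $\sigma$. Binary encoding matrices suffice for both claims.*

*Proof.* The second claim follows from Theorem 2 and the construction in Proposition 1, by writing $\sigma=k/p$ with $k$ arbitrarily large. The right-hand inequality was noted after Lemma 1.

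For the left-hand inequality, put $h=s+1$. Write $m=m_0+gh$ with an integer $g\ge0$ and $7h\le m_0<8h$. Assigning each of $7+g$ partitions to its own group of at least $h$ workers gives a nonnegative code of load $1/(7+g)$. This handles bounded $h$ once $C$ is large enough.

For large $h$, set

$$p=\lceil h^{1/3}\rceil,\qquad k=\Big\lceil p\Big(\frac h{m_0}+C_0\sqrt{p/m_0}\Big)\Big\rceil.$$

Then $k\ge p/8\ge k_0$ and $k/p=h/m_0+O(h^{-1/3})$. If $k>p/7$, then $m_0/h=7+O(h^{-1/3})$, and the preceding code again suffices.

Suppose $k\le p/7$. Apply Fact 3 to the indicator vector of a uniform $k$-subset, obtaining $m_0$ binary rows. By Theorem 2, every $u$ with positive sum has positive inner product with at least

$$m_0\Big(\frac kp-C_0\sqrt{p/m_0}\Big)\ge h$$

of them. By Lemma 1, these rows form a nonnegative code for $s$ stragglers.

Divide the other workers into $g$ groups of size $h$. Give each group $k$ new partitions, whose subgradients every member sums. At least one member of each group responds, so the combined code is nonnegative. Its reciprocal load is

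$$\frac{p+gk}{k}=\frac{m_0}{h}+g-O(h^{-1/3})=\frac mh-O(h^{-1/3}).\qquad∎$$

### C. A Penalty at Large Straggler Fractions

Let $\sigma_*=0.31767\ldots$ be the real root of $(1-\sigma)^3=\sigma$.

**Theorem 4.**

*(a) If $m<2(s+1)$, then $\Lambda(m,s)=1$.*

*(b) Let $\theta\in(\sigma_*,1/2)$ with $\theta\ne1/3$. Along every sequence with $(s+1)/m\to\theta$, we have $\liminf\Lambda(m,s)>\theta$.*

*Proof.* (a) If the load is less than one, no nonzero row is proportional to the all-ones vector. We can therefore choose $u$ of sum zero that is orthogonal to no nonzero row. After possibly changing its sign, $Bu$ has at most $m/2$ positive entries. Adding a small positive constant to every entry of $u$ preserves this. Lemma 1 then gives $s+1\le m/2$.

(b) Fix $w\in\mathbb R^M$ with positive sum. By (9), the nonzero values among $Z_1,\dots,Z_M$ are all equal, except with probability at most $M(M-1)\delta$.

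Given $J$, the indicators $\mathbf 1\{Z_i>0\}$ are independent Bernoulli$(\rho_J)$ variables. By (9), they can be coupled to agree with independent Bernoulli$(\rho)$ variables $\xi_i$, except with probability at most $M\delta$. Thus (8) implies

$$\sigma\le\Pr\nolimits_\rho\Big[\sum_iw_i\xi_i>0\Big]+M^2\delta.$$

If (b) failed, there would be codes with $\sigma\to\theta$ and $\delta\to0$. In the limit,

$$\theta\le\Pr\nolimits_\theta\Big[\sum_iw_i\xi_i>0\Big]\qquad\text{for every }w\text{ with positive sum}. \tag{10}$$

If $\sigma_*<\theta<1/3$, adapt the classical counterexample to $\mathrm{MMS}(3k+1,k)$. Take three entries equal to $-1$ and $h$ entries equal to $(3+\epsilon)/h$, where $\epsilon>0$ and $(3+\epsilon)\theta<1$. As $h\to\infty$, the probability in (10) tends to $(1-\theta)^3<\theta$.

If $1/3<\theta<1/2$, take three entries equal to $1$ and $h$ entries equal to $-(3-\epsilon)/h$, where $\epsilon>0$ and $1<(3-\epsilon)\theta<2$. The probability tends to

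$$3\theta^2-2\theta^3=\theta-\theta(1-\theta)(1-2\theta)<\theta.$$

Both cases contradict (10). ∎

**Remark 3.** The experiments in [2] use groups with $(m,s)=(3,1)$ and $(5,2)$. By Theorems 1 and 4(a), no code with these parameters and load below one makes (1) converge for all Lipschitz convex objectives and all bounded delays. This does not conflict with those experiments, whose objectives are smooth.

## VIII. Conclusion

For Lipschitz convex problems, under our assumptions, nonnegativity is exactly what allows SRDO to decode inconsistent evaluations. It costs asymptotically no extra computation at straggler fractions up to $1/7$. It has a strictly positive cost at fractions in $(\sigma_*,1)$ other than $1/3$ and $1/2$.

We have not settled the interval $(1/7,\sigma_*]$, nor the Manickam–Miklós–Singhi conjecture itself. Any smaller integer constant in Theorem 2 carries over to Theorem 3 with the same proof. In particular, the conjecture would extend Theorem 3 to $m\ge4(s+1)$.

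## Appendix

### A. A Decomposition into Chains

For a nonempty list $\mathbf c$ of nonzero reals, put $T(\mathbf c)=\sum_ic_iE_i$, where the $E_i$ are independent exponential variables of mean one. Let $\Psi(\mathbf c)=\Pr[T(\mathbf c)>0]$.

The density of $T(\mathbf c)$ is log-concave. It is continuous if the list has at least two entries, and then we denote its value at zero by $\phi(\mathbf c)$. It is positive everywhere if both signs occur. Commas denote concatenation of lists, and order is irrelevant.

For nonzero $x,x'$,

$$\Psi(\mathbf c,x)-\Psi(\mathbf c,x')=(x-x')\,\phi(\mathbf c,x,x'). \tag{11}$$

To see this, use the identity of characteristic functions

$$\frac1{1-\mathrm ix\omega}-\frac1{1-\mathrm ix'\omega}=\frac{\mathrm i\omega(x-x')}{(1-\mathrm ix\omega)(1-\mathrm ix'\omega)}.$$

It shows that the densities of $T(\mathbf c,x)$ and $T(\mathbf c,x')$ differ by $-(x-x')$ times the derivative of the density of $T(\mathbf c,x,x')$. Integrating over $(0,\infty)$ gives (11).

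For $\beta,\gamma>0$, put $\pi=\gamma/(\beta+\gamma)$. By memorylessness,

$$\operatorname{law}T(\gamma,-\beta)=\pi\operatorname{law}T(\gamma)+(1-\pi)\operatorname{law}T(-\beta). \tag{12}$$

Now take $Y_1,\dots,Y_d$ as in Lemma 2. A *chain* is a sequence $y^0,\dots,y^d$ that starts at $(-\beta_1,\dots,-\beta_d)$ and, at each step, raises one coordinate $i$ from $-\beta_i$ to $\gamma_i$.

Let $\mathbf c_j$ list both values of the coordinate raised at step $j$, together with the current values of the other coordinates. Put

$$F_0=0,\qquad F_j=\Psi(\mathbf c_j)\quad(1\le j\le d),\qquad F_{d+1}=1.$$

Wherever they are defined, $\mathbf c_j$ is $y^j$ with one negative entry appended, and $\mathbf c_{j+1}$ is $y^j$ with one positive entry appended. Hence $F_j\le F_{j+1}$. The *chain measure* gives $y^j$ probability $F_{j+1}-F_j$.

**Lemma 5.** The law of $(Y_1,\dots,Y_d)$ is a convex combination of chain measures.

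*Proof.* For $d=1$, we have $F_1=\gamma_1/(\beta_1+\gamma_1)=\Pr[Y_1=-\beta_1]$.

For the induction step, fix a chain on $d$ coordinates. Add an independent variable that equals $-\beta$ with probability $\pi=\gamma/(\beta+\gamma)$ and equals $\gamma$ otherwise. It suffices to decompose the product of its law with the fixed chain measure.

Set $V_0=1$ and $V_{d+1}=0$. For $1\le j\le d$, set

$$V_j=\frac{\pi\,\phi(\mathbf c_j,\gamma)}{\phi(\mathbf c_j,\gamma,-\beta)},\qquad\text{so that by (12)}\qquad 1-V_j=\frac{(1-\pi)\,\phi(\mathbf c_j,-\beta)}{\phi(\mathbf c_j,\gamma,-\beta)}.$$

In particular, $0<V_j<1$.

*The sequence $V_j$ is nonincreasing.* Fix $1\le j<d$, and let $g$ be the positive log-concave density of $T(y^j,\gamma)$. For independent unit exponentials $E,E'$,

$$\frac{\phi(y^j,x,\gamma,-\beta)}{\phi(y^j,x,\gamma)}=\frac{\mathbb E\,g(\beta E'-xE)}{\mathbb E\,g(-xE)}.$$

For $z'\ge0$, the ratio $g(z+z')/g(z)$ is nonincreasing in $z$. The displayed quantity is therefore at most $\mathbb Eg(\beta E')/g(0)$ when $x<0$, and at least that value when $x>0$. This gives $\pi/V_j\le\pi/V_{j+1}$.

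*The mixture.* For $0\le J\le d$, extend the chain by raising the new coordinate while the old coordinates equal $y^J$. Give this chain weight $V_J-V_{J+1}$. These weights are nonnegative and sum to one. Write

$$F_j^-=\Psi(\mathbf c_j,-\beta),\qquad F_j^+=\Psi(\mathbf c_j,\gamma),\qquad Q_j=\Psi(y^j,\gamma,-\beta),$$

with $F_0^\pm=0$ and $F_{d+1}^\pm=1$. The successive thresholds of extended chain $J$ are

$$F_0^-,\dots,F_J^-,\ Q_J,\ F_{J+1}^+,\dots,F_{d+1}^+.$$

Summing over $J$, the mixture gives $(y^j,-\beta)$ and $(y^j,\gamma)$ the respective masses

$$V_{j+1}(F_{j+1}^--Q_j)-V_j(F_j^--Q_j), \tag{13}$$

$$(1-V_{j+1})(F_{j+1}^+-Q_j)-(1-V_j)(F_j^+-Q_j). \tag{14}$$

We claim that, for $r\in\{j,j+1\}$,

$$\begin{aligned}V_r(F_r^--Q_j)&=\pi\big(F_r-\Psi(y^j,\gamma)\big),\\(1-V_r)(F_r^+-Q_j)&=(1-\pi)\big(F_r-\Psi(y^j,-\beta)\big).\end{aligned} \tag{15}$$

If $1\le r\le d$, write $\mathbf c_r=(y^j,x)$. By (11), both sides of the first identity equal $\pi(x-\gamma)\phi(\mathbf c_r,\gamma)$. Both sides of the second equal $(1-\pi)(x+\beta)\phi(\mathbf c_r,-\beta)$. For $r=0$ and $r=d+1$, the identities follow from (12), using $\Psi(y^0,-\beta)=0$ and $\Psi(y^d,\gamma)=1$.

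Substituting (15) into (13) and (14) gives $\pi(F_{j+1}-F_j)$ and $(1-\pi)(F_{j+1}-F_j)$. These are the required product probabilities. ∎

### B. Proof of Lemma 2

By Lemma 5, it suffices to prove the bound under each chain measure. Coordinate sums increase along a chain.

If the first sum is at least $\eta-c$, the probability is one. If the last sum is less than $\eta-c$, then $\eta>\sum_i\gamma_i\ge v$, and the claimed bound is negative.

Otherwise, let $y^j$ be the first state whose sum is at least $\eta-c$, and let $i$ be the coordinate raised at step $j$. The probability in question is $1-F_j=\Pr[T\le0]$, where $T=T(\mathbf c_j)$. Moreover,

$$\mathbb ET=\sum_ly_l^{j-1}+\gamma_i<\eta,\qquad\operatorname{Var}T\ge v^2.$$

Fact 1 now gives $\Pr[T\le0]\ge\Pr[T\le\eta]-\eta/v\ge1/e-\eta/v$. ∎

### C. Proof of Lemma 3

The case $u=0$ is trivial, so assume $\|u\|_2=1$. Put $\theta=k/p\in[1/8,1/2]$ and $\eta=10^{-5}$.

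We use Hájek's coupling [17]. Order $[p]$ uniformly at random, and independently draw $K\sim\operatorname{Bin}(p,\theta)$. Let $X$ and $X'$ consist of the first $k$ and the first $K$ indices. Then $X'$ contains each index independently with probability $\theta$.

A sum of $r$ entries of $u$ sampled without replacement has second moment $r(p-r)/(p(p-1))\le r/p$. Also $\mathbb E|K-k|\le\sqrt p/2$. Hence, for each fixed $i$,

$$\Pr\big[|u(X)-u(X')|>\eta\big]\le\frac1{2\eta^2\sqrt p},\qquad\Pr[i\in X\triangle X']\le\frac1{2\sqrt p}. \tag{16}$$

Since $u$ has sum zero, $u(X')=\sum_lY_l$, where $Y_l=u_l(\mathbf 1\{l\in X'\}-\theta)$. Discard the indices with $u_l=0$. Each remaining $Y_l$ has one positive and one negative value, both of magnitude at least $|u_l|/8$.

Choose $i$ for which the positive value is largest, and call that value $c$. Put $S=\sum_{l\ne i}Y_l$ and $\tau^2=1-u_i^2$.

- If $\tau\ge1/10$, Lemma 2 applies to $S$ with $v\ge1/80$. It gives $\Pr[S\ge\eta-c]\ge1/e-80\eta>0.367$.
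- If $\tau<1/10$, then $c-\eta>1/10$ and $\operatorname{Var}S<1/400$. Chebyshev's inequality gives $\Pr[S\ge\eta-c]\ge3/4$.

The event $U'=\{Y_i=c\}$ is either $\{i\in X'\}$ or $\{i\notin X'\}$. Let $U$ be the corresponding event for $X$. Then $\Pr[U]=\Pr[U']\ge1/8$, and independence gives

$$\Pr[U',\ u(X')\ge\eta]\ge0.367\Pr[U].$$

By (16) and $p\ge2\cdot10^{26}$,

$$\Pr[u(X)\ge0\mid U]\ge0.367-\frac{8\cdot10^{10}}{\sqrt p}>0.36.\qquad∎$$

### D. Proof of Lemma 4

Delete $i$, leaving $h=p-1$ indices. Start from $X\setminus\{i\}$ and add uniformly chosen new indices until the set has size $h-k$. The complement of the resulting set can be taken as $\widetilde X$.

Let $P_j$ be the conditional expectation operator for the step from size $j$ to size $j+1$, with uniform measures on both levels. If $\mathsf J_j$ is the adjacency matrix of the Johnson graph on the $j$-subsets, then

$$P_jP_j^*=\frac{(h-j)I+\mathsf J_j}{(h-j)(j+1)}.$$

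By Fact 2, the squared norm of $P_j$ on functions of mean zero is at most $j(h-j-1)/((j+1)(h-j))$. Each operator preserves the mean. The squared norm of their composition on such functions is therefore at most

$$\prod_{j=k-1}^{h-k-1}\frac{j(h-j-1)}{(j+1)(h-j)}=\frac{k(k-1)}{(p-k)(p-k-1)}\le\lambda^2.$$

Apply this bound and the Cauchy–Schwarz inequality to the centered indicators of $\mathcal A$ and $\mathcal B$. ∎
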